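# LIMITS OF CONVEX HULL FORMULATIONS FOR BINARIZED MIXED INTEGER BILINEAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupte, Ahmed, Cheon, and Dey linearize the product of a continuous variable and an integer variable $y\in\{0,\dots,b\}$ by expanding $y$ in binary and multiplying the continuous variable by each bit. They describe the resulting convex hull with $O(\log b)$ inequalities. We show that no comparable description exists for the two constraints $x_1y\le1$ and $x_2(y+1)\le1$ with $x\in[0,1]^2$. For large $b$ and every $0/1$ encoding of $y$, of any length, each linear extended formulation of the convex hull, taken in the space that includes the bit products, has at least $2^{\sqrt{\log_2b}/7}$ inequalities. The same bound holds for every fixed bounded system of linear constraints on bilinear terms sharing $y$, provided that some vertex of the feasible region for $x$ follows a curved path for large $y$. This hypothesis is sharp: for all other such systems, binary expansion admits a convex hull formulation of size polynomial in $\log b$.

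**Key words.** bilinear problems, binary expansion, extended formulations, lower bounds, mixed integer programming

## 1. Introduction.

Consider $m$ bilinear terms that share an integer variable and are subject to linear side constraints,

$$
w=yx,\qquad A_0x+A_1w\le h_0+h_1y,\qquad 0\le x\le\bar x,\qquad y\in\{0,\dots,b\},\tag{1.1}
$$

where $x,w\in\mathbb R^m$. The data $A_0,A_1,h_0,h_1,\bar x$, which we call the *system*, stay fixed while $b$ grows. An *encoding* is an injective map $E:\{0,\dots,b\}\to\{0,1\}^d$, with $d$ arbitrary. It defines the binarized set

$$
\mathcal S(E):=\{(x,y,w,z,v):\ (x,y,w)\text{ satisfies (1.1)},\ z=E(y),\ v=xz^T\}.
$$

For one term without side constraints, the unary and binary encodings give the sets $\mathcal U$ and $\mathcal B$ of Gupte, Ahmed, Cheon, and Dey [10]. They describe $\operatorname{conv}(\mathcal B)$ by $O(\log b)$ inequalities and use these as cuts. They close by suggesting that further cuts be derived from the interaction between the expansion and the constraints of the problem. We ask when all such cuts can be captured by a small linear program.

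Several related hulls are known. Günlük, Lee, and Leung [8] treat the product of two expanded integers, and Gupte [9] treats general superincreasing knapsacks. Different encodings are compared through cutting planes in [3, 5]. For continuous variables, bounds on one product are convexified in [2], and bounds on several products with a common factor in [14]. Exponential lower bounds on extended formulations are known for combinatorial polytopes [7, 12, 15]. We know of no earlier bound that is superpolynomial in $\log b$ for a fixed system (1.1), even with the binary encoding.

Our main result, Theorem 3.4, is such a bound for all encodings at once. If a vertex of the feasible region for $x$ follows a curved path for large $y$, then $\operatorname{conv}(\mathcal S(E))$ requires $2^{\Omega(\sqrt{\log b})}$ inequalities, whatever auxiliary variables are used. Gray codes, mixed radix expansions, and residue encodings are all covered. Two terms with one side constraint each already suffice, although their hull in the original variables has a formulation of size $O(\log b)$. Theorem 4.4 shows that curvature is the only obstruction. The lower bound concerns the hull that includes $v$, as in [10], and makes no claim about formulations that omit these products.

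Section 2 defines curved and straight systems. Section 3 proves the lower bound, section 4 proves that its hypothesis is sharp, and section 5 lists open questions.

Throughout, $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto the polytope $P$. We write $[n]=\{1,\dots,n\}$ and $k=\lfloor\log_2b\rfloor+1$. A *literal* is a function $z_i$ or $1-z_i$. A *subcube* is obtained from a $0/1$ cube by fixing coordinates.

## 2. Vertex paths and extended formulations.

### 2.1. Curved and straight systems.

For real $y$, let

$$
X(y):=\{x:\ 0\le x\le\bar x,\ (A_0+yA_1)x\le h_0+h_1y\}.
$$

A *basis* is a choice of $m$ of these inequalities. Its determinant is a polynomial in $y$. Unless this polynomial is zero, the basic solution $p(y)$ and its slacks are rational functions, so their signs are eventually constant. Hence there is an integer $y_0\ge1$ such that each basis is nonsingular and feasible either for all $y\ge y_0$ or for none. In the first case we call $p$ a *vertex path*. For $y\ge y_0$, the vertex paths give all vertices of $X(y)$. We enlarge $y_0$ when convenient.

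**Definition 2.1.** *A system is* straight *if each of its vertex paths is contained in a line, and* curved *otherwise.*

Every system with $m=1$ is straight. So is every system with one side constraint, since all but one coordinate of a vertex path are then constant. The system

$$
x\in[0,1]^2,\qquad w_1\le1,\qquad w_2+x_2\le1\tag{2.1}
$$

is curved, because it has the vertex path $(1/y,\,1/(y+1))$. It becomes straight if its last constraint is replaced by $w_2\le1$.

### 2.2. Nonnegative representations.

Suppose that $\operatorname{conv}(S)$ is a polytope. Let $\rho(S)$ be the least number of nonnegative functions on $S$ whose nonnegative combinations include every affine function that is nonnegative on $S$. The factorization theorem of Yannakakis [18] gives

$$
\operatorname{xc}(\operatorname{conv}S)\le\rho(S)\le\operatorname{xc}(\operatorname{conv}S)+1.\tag{2.2}
$$

We record some standard properties.

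**Proposition 2.2.** *Let the convex hulls of $S$ and $S'$ be polytopes.*

1. $\dim S<\rho(S)$.
2. $\rho(S\cap\Phi)\le\rho(S)$ *for every face $\Phi$ of $\operatorname{conv}(S)$.*
3. $\rho(S\cup S')\le\rho(S)+\rho(S')$.
4. *Let $\psi:S\to S'$ be onto and let $D>0$ be a function on $S$. If $D\cdot(f\circ\psi)$ is affine on $S$ for every affine $f$, then $\rho(S')\le\rho(S)$.*

*Proof.* The nonnegative affine functions span all affine functions, which gives 1. An affine function that is nonnegative on $\Phi$ becomes nonnegative on $S$ after adding a large multiple of the slack defining $\Phi$, which gives 2. For 3, extend by zero the generating functions on $S$ and on $S'\setminus S$. For 4, divide the generating functions by $D$ and evaluate them at one preimage of each point. ∎

## 3. A lower bound for curved systems.

We construct $4^n$ valid inequalities and show that one generating function can account for at most $3^n$ of them. The argument compares magnitudes of slacks rather than their zero pattern, an idea also present in the tropical bounds of Shitov [17].

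### 3.1. Tangents to a vertex path.

**Proposition 3.1.** *Let $p$ be a vertex path not contained in a line. There is a constant $\gamma\ge1$ such that, for all large $b$ and every $\tau\in[b/2,b]$, some affine function of $p(y)$, denoted $T_\tau(y)$, satisfies*

$$
\begin{aligned}
(y-\tau)^2\le T_\tau(y)&\le\gamma^2(y-\tau)^2&&\text{for } b/2\le y\le b,\\
T_\tau(y)&\ge T_\tau(b/2)&&\text{for } y_0\le y\le b/2.
\end{aligned}
$$

*Proof.* The functions $1,p_1,\dots,p_m$ span a space of dimension at least three. They are rational and bounded at infinity, so they are power series in $1/y$. Elimination gives members $\phi_1\sim y^{-\mu}$ and $\phi_2\sim y^{-\nu}$ of this space with $0<\mu<\nu$. For $y\ge y_0$ we have $\phi_1'<0$, so $\phi_2=f\circ\phi_1$ for a smooth $f$, and

$$
f''(\phi_1(y))=\frac{(\phi_2'/\phi_1')'}{\phi_1'}\sim\frac{\nu(\nu-\mu)}{\mu^2}\,y^{2\mu-\nu}.
$$

Thus $f$ is convex on the relevant range once $y_0$ is large. Consequently

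$$
\phi_2(y)-\phi_2(\tau)-f'(\phi_1(\tau))\,(\phi_1(y)-\phi_1(\tau))
$$

increases as $y$ moves away from $\tau$. By Taylor's theorem, for $y,\tau\in[b/2,b]$ it lies between two positive constant multiples of $b^{-\nu-2}(y-\tau)^2$. Rescaling gives $T_\tau$. ∎

### 3.2. Two counting results.

Let $a\in\{0,1\}^n$ and $J\subseteq[n]$. Call $s\ne a$ a *rival* of $(a,J)$ if the highest index at which $s$ and $a$ differ belongs to $J$, and they agree on the rest of $J$. A function $\beta:\{0,1\}^n\to\mathbb R$ *wins* $(a,J)$ if $\beta(a)>\beta(s)$ for every rival $s$. The next induction is modeled on the one that Kaibel and Weltge [12] give for unique disjointness.

**Proposition 3.2.** *A function wins at most $3^n$ of the $4^n$ pairs $(a,J)$.*

*Proof.* The case $n=0$ is trivial. Let $\beta_0,\beta_1$ be the restrictions of $\beta$ to the two values of coordinate $1$, and let $\beta_*=\max(\beta_0,\beta_1)$. Write $(\bar a,\bar J)$ for $(a,J)$ with index $1$ deleted.

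If $\bar s$ is a rival of $(\bar a,\bar J)$, then $(a_1,\bar s)$ is a rival of $(a,J)$. When $1\notin J$, so is $(1-a_1,\bar s)$. When $1\in J$, the point $(1-a_1,\bar a)$ is a rival.

Fix $(\bar a,\bar J)$ and choose $h\in\{0,1\}$ with $\beta_h(\bar a)=\beta_*(\bar a)$. Consider its four extensions $(a,J)$.

- If $a_1\ne h$ and $1\in J$, then $\beta$ does not win.
- If $a_1\ne h$ and $1\notin J$, then $\beta$ wins only if $\beta_{1-h}$ wins $(\bar a,\bar J)$.
- If $a_1=h$ and $1\in J$, then $\beta$ wins only if $\beta_h$ wins $(\bar a,\bar J)$.
- If $a_1=h$ and $1\notin J$, then $\beta$ wins only if $\beta_*$ wins $(\bar a,\bar J)$.

By induction, $\beta$ wins at most $3\cdot3^{n-1}$ pairs. ∎

Next consider words in $\{0,\dots,\Lambda-1\}^N$. A *tree of depth $0$* is a single word. A *tree of depth $i$* is the union of two trees of depth $i-1$ that have a *splitting position* $t$. This means that all their words agree in the positions above $t$, while position $t$ takes one value on the first tree and another value on the second. The following is a form of the usual size bound for trees of small rank, cf. [6].

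**Proposition 3.3.** *A set of words containing no tree of depth $n$ has at most $2^N\Lambda^n$ elements.*

*Proof.* This is clear if $n=0$ or $N=0$. Otherwise, classify the words by position $N$. At most one class contains a tree of depth $n-1$. By induction the set has at most $2^{N-1}\Lambda^n+\Lambda\cdot2^{N-1}\Lambda^{n-1}$ elements. ∎

### 3.3. The bound for arbitrary encodings.

We use the Sauer–Shelah lemma [16]: if a subset of $\{0,1\}^d$ has more than $\sum_{i<n}\binom di$ elements, then it realizes all $2^n$ patterns on some $n$ coordinates.

**Theorem 3.4.** *Fix a curved system. For all sufficiently large $b$ and every encoding $E$,*

$$
\operatorname{xc}(\operatorname{conv}\mathcal S(E))\ \ge\ 2^{\sqrt{\log_2b}/7}.
$$

*Proof.* Let $p$ and $\gamma$ be as in Proposition 3.1, let $b\ge2y_0$ be large, and put $\rho_0=\rho(\mathcal S(E))$.

While some entry of $z$ is an affine function of the others on $\mathcal S(E)$, delete it together with its column of $v$. The remaining entries still distinguish the feasible values of $y$. By Proposition 2.2, this does not increase $\rho$, and we may now assume $d\le\rho_0$.

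Let $\Gamma$ consist of the points with $y\ge y_0$ and $x=p(y)$, and put $r=y_0\rho_0^2$. We regard functions on $\Gamma$ as functions of $y$.

*Claim 1.* $\rho(\Gamma)\le r$.

Remove from $\{0,1\}^d$ the codes of the feasible values $y<y_0$. The remainder is a union of at most $dy_0$ subcubes, as one sees by classifying each vector by its shortest prefix shared with no removed code, cf. [1]. Requiring $z$ to lie in one such subcube and making the basis of $p$ tight defines a face. The set $\Gamma$ consists of the feasible points of these faces, so Proposition 2.2 proves the claim. ⋄

Let $n$ be the least integer with $(4/3)^n>r$, and put $\Lambda=\lceil5\gamma r\rceil$. We will derive a contradiction from the assumption

$$
\Lambda^{5n}\le b/2.\tag{3.1}
$$

Set $W_t=\Lambda^{n+2t-1}$. To each word $\omega\in\{0,\dots,\Lambda-1\}^{2n}$ assign the block of integers

$$
I_\omega:=\lceil b/2\rceil+\sum_{t=1}^{2n}\omega_tW_t+\{0,\dots,\Lambda^n-1\}\ \subseteq\ [b/2,b].
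$$

If two words agree in all positions $\ge t$, then points of their blocks differ by less than $W_t/\Lambda$. If $t$ is the highest position at which the words differ, then such points differ by at least $W_t/2$.

*Claim 2.* There are coordinates $j_1,\dots,j_n$, a tree $\{\omega(s):s\in\{0,1\}^n\}$ of depth $n$, and integers $y(s)\in I_{\omega(s)}$ such that $E(y(s))_{j_i}=s_i$ for all $i$ and $s$. Here $s_i$ selects one half of the subtree of depth $i$ determined by $s_{i+1},\dots,s_n$.

Each block has $\Lambda^n>(d+1)^n$ distinct codes. By the Sauer–Shelah lemma it realizes all patterns on some $n$ coordinates. One choice of coordinates therefore works for at least

$$
\Lambda^{2n}/d^n\ge5^n\Lambda^n>2^{2n}\Lambda^n
$$

words. These words contain a tree of depth $n$ by Proposition 3.3. In the block of leaf $s$, choose an integer whose code has pattern $s$. ⋄

Fix $a\in\{0,1\}^n$. Let $t_1<\dots<t_n$ be the splitting positions of the subtrees containing leaf $a$. Let $\tau_i$ be the integer $y(s)$ for the leaf $s$ that differs from $a$ only at index $i$, and put $r_i=W_{t_i}/4$.

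For $j<i$ we have $|\tau_i-\tau_j|\ge2r_i\ge r_i+r_j$. Hence the open intervals $(\tau_i-r_i,\tau_i+r_i)$ are pairwise disjoint. For $J\subseteq[n]$ define

$$
F_{a,J}:=1+\sum_{i\in J}u_i\left(\frac{T_{\tau_i}(y)}{r_i^2}-1\right),\tag{3.2}
$$

where $u_i$ is the literal that equals $1$ when $z_{j_i}\ne a_i$. Each $T_{\tau_i}$ is affine in $x$, so $F_{a,J}$ is affine in $(x,z,v)$ on $\Gamma$.

*Claim 3.* The function $F_{a,J}$ is nonnegative on $\Gamma$. It equals $1$ at $y(a)$, and it is less than $1/r$ at $y(s)$ for every rival $s$ of $(a,J)$.

For real $y\in[b/2,b]$, each bracket in (3.2) is at least $-1$, and the $i$th is negative only if $|y-\tau_i|<r_i$. So at most one bracket is negative. The same holds for $y_0\le y<b/2$, where each bracket is at least its value at $b/2$. This proves nonnegativity, whatever the values of the literals.

At $y(a)$ all the literals vanish. Let $s$ be a rival whose highest difference from $a$ is at index $i$. Then $u_i$ is the only nonzero literal in (3.2), and $|y(s)-\tau_i|<4r_i/\Lambda$. Hence

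$$
F_{a,J}(y(s))=T_{\tau_i}(y(s))/r_i^2\le16\gamma^2/\Lambda^2<1/r.\qquad\diamond
$$

By Claim 1, all the $F_{a,J}$ are nonnegative combinations of the same nonnegative functions $f_1,\dots,f_r$. In the combination for $F_{a,J}$, some term is at least $1/r$ at $y(a)$. By Claim 3 that term is less than $1/r$ at every rival. Thus each pair $(a,J)$ is won by one of the functions $s\mapsto f_l(y(s))$. Proposition 3.2 gives $4^n\le r3^n$, contrary to the choice of $n$.

So (3.1) fails. Since $n\le2.41\log_2r+1$, we obtain

$$
\log_2b\le12.05\,(\log_2r+O(1))^2\le48.2\,(\log_2\rho_0+O(1))^2,
$$

with constants depending only on the system. As $48.2<7^2$, the theorem follows from (2.2). ∎

*Example 1.* Theorem 3.4 applies to (2.1). In the original variables, however, the hull of (2.1) has extension complexity $O(\log b)$. Its vertices with $y\ge1$ have $x_1\in\{0,1/y\}$ and $x_2\in\{0,1/(y+1)\}$. In each of these four cases, multiplying $(1,x,y,w)$ by $y(y+1)$ gives polynomials in $y$ of degree at most three. The polytope $\operatorname{conv}\{(y,y^2,y^3):y\in[b]\}$ has extension complexity $O(\log b)$ [4], and Proposition 2.2 applies. The superpolynomial growth therefore comes entirely from the added variables $z$ and $v$.

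## 4. Sharpness of the curvature hypothesis.

Straight systems will be reduced to the set

$$
\mathcal Q_k:=\{(z,\,y(z)z):z\in\{0,1\}^k\},\qquad y(z)=\sum_{i=1}^k2^{i-1}z_i,
$$

where we assume $k\ge2$. An affine function on $\mathcal Q_k$ has the form

$$
F(z)=(c^Tz)\,y(z)+\text{an affine function of }z.\tag{4.1}
$$

For each nonnegative $F$ we build a small branch-and-bound tree. We then replace the indicators of its nodes by tests drawn from a family that does not depend on $F$.

### 4.1. Tests.

The following subsets of $\{0,1\}^k$ are called *basic*:

- subcubes whose fixed coordinates lie among $\lceil\log_2k\rceil$ consecutive indices;
- subcubes that fix an interval of coordinates to one common value;
- sets of the form $\{z:\sum_{i\ge i_0}(k+i)z_i=t\}$.

A *test of order $r$* is a $0/1$ function determined by membership in at most $r$ basic sets. Let $\mathcal C_r$ be the cone generated by the products $\theta\ell$, where $\theta$ is a test of order $r$ and $\ell$ is affine and nonnegative wherever $\theta=1$.

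For fixed $r$ there are $k^{O(1)}$ tests. Each can be evaluated by reading $z_1,\dots,z_k$ in order with $k^{O(1)}$ states. So $\operatorname{conv}\{z:\theta(z)=1\}$ is a projection of the path polytope of an acyclic network of polynomial size, cf. [13]. By (2.2), $\mathcal C_r$ lies in a cone generated by $k^{O(1)}$ nonnegative functions. It therefore suffices to put every nonnegative $F$ in $\mathcal C_r$ for an absolute constant $r$.

In the rest of this subsection the weights are rescaled. Thus $y(z)=\sum_i\epsilon_iz_i$, where $\epsilon_i=2^{i-1}\epsilon_1$ and $0<\epsilon_1\le1$. Fix $F\ge0$ of the form (4.1), a number $\lambda\ge k$, and $M=24\lambda$. A point is *live* if $F\le\lambda$ there. A coordinate $i$ is *high* if $\epsilon_i\ge M$, and *pinned* if it is high or $|c_i|\ge M$.

**Proposition 4.1.** *Let $a,a'$ be live points that agree on the pinned coordinates, with $c^T(a'-a)=1$ and $|y(a')-y(a)|\le1$. There is a test $\theta$ of order $O(\log\lambda/\log k)$ such that*

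1. *$\theta(z)=1$ whenever $z$ agrees with $a$ on the pinned coordinates;*
2. *every live $z$ with $\theta(z)=1$ agrees with $a$ on the high coordinates.*

*Proof.* The test will require agreement with $a$ on certain pinned coordinates, together with one checksum on the high coordinates. Property 1 is then automatic.

For a point $z$, put $\xi=c^T(z-a)$ and $\delta=y(z)-y(a)$. For a point $z'$, write $\xi',\delta'$. An index with $z_i\ne a_i$ is a *flip*. It is *up* if $z_i=1$ and *down* otherwise, and the highest flip is the *leader*. We use three facts.

(a) If the leader $t$ is up, then $\delta>\sum_{i<t}\epsilon_i(1+z_i-a_i)$. Hence every $i<t$ with $\epsilon_i\ge\delta$ is a down flip, and every up flip $i<t$ has $\epsilon_i<\delta/2$.

(b) The *window* $[A,B]$ is the condition that $z_i=a_i$ whenever $A\le\epsilon_i\le B$. Under this condition, either all flips have weight below $A$ and $|\delta|<2A$, or $|\delta|>B-2A$. Every window used below has $A\ge M$ and $B/A\le M^3$, so it is a test of the permitted order on high coordinates.

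(c) Let $z,z'$ be live, and let $Y$ be a set of flips of $z$ on which $z'$ agrees with $a$. Let $\xi_Y,\delta_Y$ be the contributions of $Y$ to $\xi,\delta$. Exchanging the coordinates in $Y$ between $z$ and $z'$ lowers $F(z)+F(z')$ by at most $2\lambda$. Therefore

$$
\xi_Y(\delta'-\delta+2\delta_Y)+\delta_Y(\xi'-\xi)\ge-2\lambda.\tag{4.2}
$$

It suffices to exclude the live points whose leader is high and up. Complementing all bits and interchanging $a$ and $a'$ preserves the hypotheses and handles leaders that are down.

Impose the window $[M,M^3]$. Let $U$ be the set of live points that satisfy it and whose leader is high and up. By (b), $\delta\ge M^2$ on $U$.

*Claim 1.* Further conditions of the permitted order exclude $U_1:=\{z\in U:\xi\le-kM\}$.

If $U_1\neq\emptyset$, choose $z\in U_1$ with $\delta$ least. Partition its flips into the set $L$ of those with weight at least $\delta/M$, and singletons. Then $\delta/2\le\delta_L\le2\delta$. Let $Y$ be a part minimizing $\xi_Y$, and put $\mu=-\xi_Y$. There are at most $k$ parts, so

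$$
\mu\ge|\xi|/k\ge M,\qquad \xi_L\le k\mu.
$$

Impose the window $[\delta/M,M\delta]$ and agreement with $a$ on $L\cup Y$. By (a), the part of $L$ above the window consists of at most the leader and an interval on which $a_i=1$. It therefore needs only two basic sets. If $Y\ne L$, its single coordinate is pinned because $\mu\ge M$.

Suppose that $z'\in U_1$ satisfies these conditions. Since $\delta'\ge\delta$, fact (b) gives $\delta'>(M-1)\delta$. So the first bracket in (4.2) lies in $[\delta'/2,2\delta']$ for every part. Applying (4.2) to $Y$ gives

$$
\delta_Y(\xi'-\xi)\ge\mu\delta'/2-2\lambda\ge\mu\delta'/4.
$$

We have $\xi'-\xi\le k\mu$. If $\delta_Y>0$, the left side is thus at most $2k\mu\delta<\mu\delta'/4$, which is impossible. Hence $\delta_Y<0$, so $Y\neq L$ and $|\delta_Y|<\delta/M$. It follows that $\xi'-\xi\le-M\mu\delta'/(4\delta)$. The left side of (4.2) for $L$ is now at most

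$$
2k\mu\delta'-M\mu\delta'/8\le-k\mu\delta'<-2\lambda,
$$

a contradiction. ⋄

*Claim 2.* Further conditions of the permitted order exclude the set $U_2$ of points in $U$ with at least two high up flips and at least one high down flip.

If $U_2\ne\emptyset$, choose $z\in U_2$ with $\delta$ least. Let $i$ be a high up flip other than the leader, and let $j$ be the lowest high down flip. By (a), $\epsilon_i<\delta/2$. Also $\epsilon_j<2\delta$, since otherwise (a) would make $j-1$ a high down flip.

Impose agreement with $a$ at $i$ and $j$, and the window $[\delta/2,M^2\delta]$. If $z'\in U_2$ satisfies these conditions, then $\delta'>(M^2-1)\delta$. Put $\alpha=c_i/\epsilon_i$, $\beta=c_j/\epsilon_j$, and

$$
\begin{aligned}
A&=\delta-2\epsilon_i,&B&=\delta+2\epsilon_j-(y(a')-y(a)),\\
A'&=\delta'-\delta+2\epsilon_i,&B'&=\delta'-\delta-2\epsilon_j.
\end{aligned}
$$

Then $0<A<B\le6\delta$ and $(M^2-6)\delta<B'<A'$. Apply (4.2) to $\{i\}$, taking $a$ and then $z'$ as the second point. Apply it also to $\{j\}$, taking $a'$ and then $z'$. Divide by the weights and use $2\lambda/M=1/12$ to obtain

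$$
\begin{aligned}
\xi+\alpha A&\le\tfrac1{12},&\xi'-\xi+\alpha A'&\ge-\tfrac1{12},\\
\xi+\beta B&\ge\tfrac{11}{12},&\xi'-\xi+\beta B'&\le\tfrac1{12}.
\end{aligned}
$$

The right column gives $\alpha A'\ge\beta B'-1/6$. The top left inequality then gives $\xi\le1/4-\beta AB'/A'$, and the bottom left gives $\beta(B-AB'/A')\ge2/3$. Since $0<B-AB'/A'\le6\delta$, we get $\beta\ge1/(9\delta)$ and $\xi\le1/4$. Finally,

$$
\xi'\le\tfrac13-\beta B'\le1-M^2/9\le-kM.
$$

So $z'\in U_1$, and it is already excluded. ⋄

Last, require $\sum_{i\text{ high}}(k+i)(z_i-a_i)=0$. A point of $U\setminus U_2$ has no high down flip or exactly one high up flip. In the first case the sum is positive. In the second it is nonzero, because the numbers $k+i$ are distinct and any two of them add up to more than $2k$. Thus all of $U$ is excluded. ∎

### 4.2. A branch-and-bound tree.

Return to the weights $2^{i-1}$ and fix $F\ge0$. For a subcube $C$ with set $J$ of free coordinates, let $F_C(z)$ be the value of $F$ after the fixed coordinates of $z$ are reset to their values in $C$. Put

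$$
s(C):=k\,2^{\max J}\max_{j\in J}|c_j|,
$$

with $s(C)=0$ if $J=\emptyset$. The absolute values of the quadratic coefficients of the multilinear polynomial $F_C$ add up to at most $s(C)$. In particular, the difference $\partial_jF_C:=F_C|_{z_j=1}-F_C|_{z_j=0}$ is affine and varies by at most $s(C)$.

Starting with the whole cube, process each node as follows.

1. While $s(C)>0$ and some free $j$ has $|\partial_jF_C|\ge s(C)$ everywhere, fix $z_j$ at its cheaper value. The sign of $\partial_jF_C$ is constant in this case.
2. If $\min F_C\ge2s(C)$, the node is a leaf. Otherwise branch on the highest free coordinate.

For an internal node $\pi$ with final cube $C$, put $R_\pi=F_C$ and $\sigma_\pi=5k\,s(C)$. For a leaf put $R_\pi=0$. The numbers $\sigma_\pi$ do not increase down the tree. Let $P_\pi=F_{C_0}-R_\pi$, where $C_0$ is the cube that $\pi$ receives. Let $Z_\pi$ be the set of points satisfying the branching decisions that lead to $\pi$, with the fixings of step 1 ignored. Write $\alpha\le\pi$ if $\alpha$ is $\pi$ or one of its ancestors. Then

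$$
F=R_\pi+\sum_{\alpha\le\pi}P_\alpha\quad\text{on }Z_\pi.\tag{4.3}
$$

Call a function *elementary* if it is a sum of nonnegative functions of at most two coordinates each. We need two properties.

**(P1)** There is a nonnegative combination $q_\pi$ of literals and the constant $1$ such that $P_\pi-q_\pi$ is elementary and $P_\pi\le3q_\pi$.

**(P2)** For internal $\pi$, both $\sigma_\pi+R_\pi$ and $\sigma_\pi-R_\pi$ are elementary.

To verify them, note that a fixing contributes $u_j|\partial_jF_C|$ to $P_\pi$, where $u_j$ is the literal that vanishes at the chosen value. We put $u_j\min|\partial_jF_C|$ into $q_\pi$. This is at least half the contribution, and the remainder is a literal times a nonnegative affine function, hence elementary.

For the final cube, expand about a minimizer $a\in C$:

$$
F_C=F(a)+\sum_jr_ju_j+\sum_{i<j}Q_{ij}u_iu_j,\qquad r_j\ge0,\quad\sum_{i<j}|Q_{ij}|\le s(C),
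$$

where $u_j$ indicates $z_j\ne a_j$. At a leaf we have $s(C)\le F(a)/2$, and adding $F(a)/2+\sum_jr_ju_j$ to $q_\pi$ gives (P1). At an internal node, $F(a)$ and all the $r_j$ are less than $2s(C)$. The coefficients therefore have absolute sum at most $\sigma_\pi$, which gives (P2).

**Proposition 4.2.** *For every $K\ge1$ and every internal node $\pi$, some test of order $O(1+\log K/\log k)$ coincides with the indicator of $Z_\pi$ on $\{F\le K\sigma_\pi\}$. Moreover, the tree has $k^{O(1)}$ nodes.*

*Proof.* Let $C$ be the final cube of $\pi$, let $h=\max J$, and let $\Delta=\max_{j\in J}|c_j|>0$. Divide $y$ by $2^h$, $c$ by $\Delta$, and $F$ by $2^h\Delta$. The threshold $K\sigma_\pi$ becomes $\lambda=5k^2K$.

Take a minimizer of $F$ on $C$ and its neighbor across a free coordinate attaining $\Delta$. Both have unscaled value below $4s(C)$. In a suitable order they satisfy the hypotheses on $a,a'$ in Proposition 4.1. Add to the resulting test the branching decisions on coordinates that are not high. These coordinates exceed $h$, so they lie among $O(\log M)$ consecutive indices. A live point that passes the enlarged test lies in $Z_\pi$.

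Conversely, let $z\in Z_\pi$ be live and let $i$ be pinned. Then $i$ is not free in $C$. If it was branched on, $z_i=a_i$. Otherwise it was fixed in step 1 from a cube $C'\supseteq C$ in which it was free, so $s(C')\ge M\,s(C)$. By (4.3), $z_i\ne a_i$ would give the unscaled bound $F(z)\ge s(C')>K\sigma_\pi$. Hence $z$ agrees with $a$ on the pinned coordinates and passes the test.

To count nodes, take $K=1$ and group the internal nodes by the at most $k^2$ values of $(h,\Delta)$. Within a group, $\sigma_\pi$ is constant and no node is an ancestor of another. So the sets $Z_\pi$ are disjoint, and each contains a point with $F\le\sigma_\pi$. Their tests are therefore distinct, and there are only $k^{O(1)}$ tests of constant order. ∎

### 4.3. From the tree to a formulation.

The tests can err only where $F$ is large, and we show that the slack there pays for the errors. Absorbing a small perturbation into a dominant nonnegative term is an idea used by Hrubeš [11].

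**Proposition 4.3.** $\rho(\mathcal Q_k)\le k^{O(1)}$.

*Proof.* Let $N=k^{O(1)}$ bound the number of nodes, and put $K=12kN^2$. The tests $\theta_\pi$ from Proposition 4.2 then have order at most an absolute constant $r_0$. Write $f\preceq g$ if $g-f\in\mathcal C_r$, where $r=4r_0+3$. In particular, $f\preceq g$ whenever $g-f$ is nonnegative and determined by at most $r$ basic sets.

Set $\hat\theta=1$ at the root. For a child $\tau$ of $\pi$, let $\hat\theta_\tau$ be $\theta_\pi$ times the branching literal of $\tau$. For internal $\pi$, the test $e_\pi:=|\hat\theta_\pi-\theta_\pi|$ vanishes on $\{F\le K\sigma_\pi\}$. Define

$$
H=\sum_\tau\hat\theta_\tau q_\tau,\qquad\mathcal E=\sum_{\pi\text{ internal}}\sigma_\pi e_\pi.
$$

The function $\theta_\pi R_\pi$ is the sum of $\hat\theta_\tau(P_\tau+R_\tau)$ over the children $\tau$ of $\pi$. Telescoping, followed by (P1) and (P2), gives

$$
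F=\sum_\tau\hat\theta_\tau P_\tau+\sum_{\pi\text{ internal}}(\hat\theta_\pi-\theta_\pi)R_\pi\ \succeq\ H-\mathcal E.\tag{4.4}
$$

It remains to show that $\mathcal E\preceq H$.

Fix an internal node $\pi$. Let $\mathcal A$ be the set of internal nodes $\alpha$ with $\sigma_\alpha>K\sigma_\pi/2$. It is closed under taking ancestors. Let $\mathcal F$ consist of the nodes outside $\mathcal A$ whose parent is in $\mathcal A$, or of the root if $\mathcal A=\emptyset$. Put $D=\sum_{\alpha\in\mathcal A}e_\alpha$. Multiplying the identity

$$
1=\sum_{\tau\in\mathcal F}\hat\theta_\tau+\sum_{\alpha\in\mathcal A}(\hat\theta_\alpha-\theta_\alpha)
$$

by $e_\pi$ gives

$$
e_\pi\preceq D+\sum_{\tau\in\mathcal F}e_\pi\hat\theta_\tau.\tag{4.5}
$$

For $\tau\in\mathcal F$, form an affine function $\ell_\tau$ as follows. Start with $\frac6{K\sigma_\pi}\sum_{\alpha\le\tau}q_\alpha$ and cap the coefficient of each literal, and of the constant, at $1$. Then add the negation of each branching literal on the path to $\tau$. Each coordinate occurs at most once, so $\ell_\tau$ has at most $k+1$ terms.

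We have $\ell_\tau(z)\ge1$ whenever $e_\pi(z)=1$. This is clear if $z\notin Z_\tau$. If $z\in Z_\tau$, then $F(z)>K\sigma_\pi$ and $R_\tau(z)\le K\sigma_\pi/2$. So (4.3) and (P1) give $\sum_{\alpha\le\tau}q_\alpha(z)\ge K\sigma_\pi/6$, and the capped sum is at least $1$. The definition of $\mathcal C_r$ now yields

$$
e_\pi\hat\theta_\tau\preceq e_\pi\hat\theta_\tau\ell_\tau\preceq\hat\theta_\tau\ell_\tau.
$$

Let $u$ be a literal or $1$. For a child $\beta'$ of $\beta$ we have $u\hat\theta_{\beta'}\preceq u\hat\theta_\beta+e_\beta$, since this inequality holds pointwise. Hence $u\hat\theta_\tau\preceq u\hat\theta_\alpha+D$ for all $\alpha\le\tau$. Apply this to each term of $\ell_\tau$ at the node $\alpha$ where it arises. For a negated branching literal, $u\hat\theta_\alpha=0$. We obtain

$$
\hat\theta_\tau\ell_\tau\preceq\frac6{K\sigma_\pi}H+(k+1)D.
$$

Substitute these bounds in (4.5), and use $N(k+1)+1\le3kN$ and $\sigma_\pi D\preceq2\mathcal E/K$. This gives

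$$
\sigma_\pi e_\pi\preceq\frac{6N}KH+\frac{6kN}K\mathcal E.
$$

Summing over $\pi$ yields $\mathcal E\preceq\frac12H+\frac12\mathcal E$, that is, $\mathcal E\preceq H$. By (4.4), $F\in\mathcal C_r$. ∎

**Theorem 4.4.** *There is an absolute constant $\kappa$ such that, for every fixed straight system, the binary encoding $E$ satisfies*

$$
\operatorname{xc}(\operatorname{conv}\mathcal S(E))=O(\log^\kappa b).
$$

*Proof.* A nonconstant vertex path has the form $p(y)=p_0+\phi(y)p_1$ with vectors $p_0$ and $p_1\ne0$. Substitute this in the equations of its basis. The basis is nonsingular, so the coefficient of $\phi$ is nonzero in some row. That row expresses $\phi$ as a ratio of affine functions of $y$. Thus every vertex path has an affine denominator $D(y)$, positive for $y\ge y_0$, for which $D(y)p(y)$ is affine.

Split $\{y_0,\dots,b\}$ into at most $2k$ dyadic intervals. On each of them the upper bits are fixed and the lower $k'\le k$ bits are free. Along a vertex path, $D$ times any affine function of $(x,y,w,z,v)$ is a linear combination of $1,y,y^2,z_i,yz_i$. Since $y^2=\sum_i2^{i-1}yz_i$, it is affine on $\mathcal Q_{k'}$.

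The hull is generated by these $O(k)$ pieces and by a bounded number of vertices with $y<y_0$. Propositions 2.2 and 4.3 complete the proof. ∎

**Corollary 4.5.** *For a fixed system (1.1), there are encodings for which $\operatorname{conv}(\mathcal S(E))$ has extended formulations of size polynomial in $\log b$ if and only if the system is straight. When such encodings exist, binary expansion is one of them.*

## 5. Conclusion.

For fixed data and one shared integer variable, the compact convex hull description of [10] extends, with auxiliary variables and size polynomial in $\log b$, exactly to the straight systems. It fails for two terms with one side constraint each, and no change of encoding repairs this.

For curved systems, a gap remains between our lower bound and the upper bound $O(b)$ obtained by listing vertices. For straight systems, the exponent in Theorem 4.4 is large, and the construction is not meant for computation. We also do not know whether curved systems admit small semidefinite formulations.
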